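\documentclass[journal, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Self-Propelled Lattice Agents under Bounded Noise: Minority Takeover in Every Dimension and Perpetual Reversal on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinitely many agents on parallel lanes of a $d$-dimensional lattice. Each agent takes the sign of its neighborhood average plus a noise uniform on $[-\eta,\eta]$, and moves one step along its lane in that direction. Its neighbors are the agents abreast of it in its own and the adjacent lanes. The agents start from a Poisson configuration of density $\rho$, with independent values equal to $-1$ with probability $q\in(0,1)$. For $0<\eta<1$ unanimity is absorbing, and we prove that it is unstable. In every dimension, each agent turns around infinitely often, and as $q\to0$ the initial minority converts all but an arbitrarily small fraction of the population in time of order $q^{-1/d}$. In dimension one, if $q$ is small, or if $q<1/2$ and $\rho$ is large, the takeover repeats forever. The mean velocity has limit superior $+1$ and limit inferior $-1$, and its $n$th period of order ends at time $\exp\exp(\Theta(2^n))$. Under the same assumptions, the value on which a large ring agrees alternates with the length of the ring.
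\end{abstract}

\section{Introduction}

The ordered side of a phase transition is usually expected to have two features: almost all agents share one value, and that value persists. The second feature is what allows a large system to remember which way its symmetry was broken. This paper shows that the first can hold without the second when the value of an agent is also its direction of motion.

Vicsek \emph{et al} \cite{vicsek} and Czir\'ok, Barab\'asi and Vicsek \cite{cbv} observed in simulations that self-propelled particles align below a critical noise level, in the plane and on the line respectively. Jadbabaie, Lin and Morse \cite{jlm} proved alignment for finite noiseless groups under a connectivity assumption. Chen \cite{chen} proved that noise makes a finite group switch between order and disorder. Kourbane-Houssene \emph{et al} \cite{kh} derived exact hydrodynamic equations for active lattice gases in a scaling limit. These results do not describe an infinite system with fixed parameters at large times.

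Liu \emph{et al} \cite{liu} obtained a solvable model from \cite{cbv} by two simplifications: the agents take the values $\pm1$ through a noisy sign rule, and they do not move. On finite connected graphs and on a random graph process, they proved a transition from agreement to disagreement at noise level $\eta=1$. Their rule is monotone and odd. So on any graph that evolves independently of the values, an i.i.d.\ initial bias never changes sign in expectation. For the related zero-temperature Glauber dynamics on $\Z^d$, $d\ge2$, Fontes, Schonmann and Sidoravicius \cite{fss} proved that a sufficiently small minority disappears.

There is much evidence that motion changes this picture. O'Loan and Evans \cite{oe} and Benvegnen \emph{et al} \cite{ben1} found that a finite one-dimensional flock reverses at random times. Benvegnen \emph{et al} \cite{ben2} argued, from simulations of the active Ising model and from mean-field equations, that counter-moving droplets make flocks with a discrete symmetry metastable in all dimensions; see also \cite{granek}. Sharma \emph{et al} \cite{sharma} found numerically that motility can destabilize absorbing aligned states. Moving condensates in lattice models with on-site alignment were studied in \cite{nava}, and mean-field equations for merging groups in \cite{emv}.

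Here we keep the rule of \cite{liu} and restore the motion. The agents move along the lanes of a lattice, starting from a Poisson configuration with i.i.d.\ values of both signs. For every noise level $0<\eta<1$ we prove two results.

First, in every dimension and at every density, no agent ever settles on a direction, and a sufficiently small minority converts nearly the whole population (Proposition~\ref{p1}). This establishes, for the present model, the droplet instability predicted in \cite{ben2}.

Second, on the line, starting from a small minority or from any bias at high density, the infinite population reverses forever (Proposition~\ref{p2}). The periods of order are deterministic, their number up to time $k$ is $\log_2\log\log k+O(1)$, and the order within them tends to perfection. Unlike the reversals of \cite{oe,ben1,chen}, these survive in the thermodynamic limit. We know of no earlier prediction of this behavior.

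The mechanism is that a group grows by meeting opponents, so the groups of the minority grow fastest. The proof on the line is an induction over scales that uses the independence of distant defects, as in \cite{fss}. The outcome resembles the heteroclinic cycles of May and Leonard \cite{ml}. Our model is a simplification, since motion along a lane is deterministic and agents interact only when abreast. We make no claim about the models of \cite{vicsek,cbv,ben2} themselves.

\textit{Organization:} Section II describes the model. Section III contains the two propositions and their proofs, and Section IV lists open problems. One lemma is proved in the Appendix.

\section{Model on the lattice}

\subsection{Agents and update rule}

A site is a pair $(z,y)\in\Z\times\Z^{d-1}$. We call $y$ its \emph{lane} and write $|y|$ for the $\ell^1$ norm. If $d=1$ there is one lane. At time $0$ the sites $(2s,y)$ hold independent Poisson numbers of agents with mean $\rho>0$, and we say that these agents \emph{start at $s$}. Agents placed at odd $z$ would form a separate copy of the system. The initial values are independent, equal to $-1$ with probability $q\in(0,1)$ and to $+1$ otherwise. An agent with initial value $-1$ is a \emph{dissenter}.

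The neighborhood of agent $i$ at time $k$ consists of all agents $j$, including $i$, with $z_j(k)=z_i(k)$ and $|y_j-y_i|\le1$. Let $v_i(k)$ be the average of their values. Agents keep their lanes, and
\begin{equation}\label{rule}
x_i(k+1)=\operatorname{sign}[v_i(k)+\xi_i(k)],\qquad z_i(k+1)=z_i(k)+x_i(k+1),
\end{equation}
where the $\xi_i(k)$ are independent and uniform on $[-\eta,\eta]$. The first equation is the rule of \cite{liu}.

The \emph{mean velocity} is $m(k):=\rho^{-1}\E\sum_i x_i(k)$, where the sum is over the agents that start at the origin. By the ergodic theorem, $m(k)$ is almost surely the spatial average of all values at time $k$.

\subsection{Rows and columns}

For integers $a\le b$, the \emph{vertex} $(a,b,y)$ is the site $(a+b,y)$ at time $b-a$. We call $a$ its \emph{row} and $b$ its \emph{column}. An agent that leaves this vertex with value $+1$ goes to $(a,b+1,y)$, and one that leaves with value $-1$ goes to $(a-1,b,y)$. Thus rows carry the $+1$ agents and columns carry the $-1$ agents.

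Let $R(a,b,y)$ and $L(a,b,y)$ count the agents that leave with $+1$ and with $-1$. The inputs of the vertex are $R(a,b-1,y)$ and $L(a+1,b,y)$, which for $a=b$ denote the initial counts. A bar denotes the sum over the lanes within distance $1$ of $y$. Translation invariance gives $\E[R+L]=\rho$ at every vertex, and
\begin{equation}\label{mL}
1-m(k)=2\rho^{-1}\,\E L(0,k-1,0).
\end{equation}
Given the past, $L(a,b,y)$ is binomial. When only counts matter, we realize it as the $\zeta(a,b,y)$-quantile of its distribution, with independent uniform variables $\zeta$ attached to the vertices.

Unless stated otherwise, $0<\eta<1$. Fix an integer $\kappa\ge(1+\eta)/(1-\eta)$. Three facts follow from (\ref{rule}).

\emph{Absorption.} If $\bar L(a+1,b,y)\ge\kappa\bar R(a,b-1,y)$, then $R(a,b,y)=0$. We say that the column \emph{absorbs} at a vertex whenever $R(a,b,y)=0$. Symmetrically, $\bar R(a,b-1,y)\ge\kappa\bar L(a+1,b,y)$ implies $L(a,b,y)=0$.

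\emph{Locality.} The agents at $(a,b,y)$ started in $[a,b]$. The outputs of this vertex depend only on the initial data and the noise at vertices $(a',b',y')$ with $a\le a'\le b'\le b$ and $|y'-y|\le b-a+1$.

\emph{Symmetry.} Reflection in $z$ exchanges rows with columns, $+1$ with $-1$, and $q$ with $1-q$.

\section{Main results and proofs}

We first treat all dimensions and follow the system through one reversal. We then turn to the line, where we can follow it for all time.

\subsection{Model in any dimension}

\begin{prop}\label{p1}
Let $d\ge1$, $\rho>0$ and $0<\eta<1$.

i) For every $q\in(0,1)$, almost surely every agent changes its value infinitely often.

ii) For every $\delta>0$ there is a constant $C$ such that, for all sufficiently small $q>0$,
\[
m(k)\le-1+\delta\qquad\text{for some }k\le Cq^{-1/d}.
\]
\end{prop}

\begin{remark}\rm
Recall that $m(0)=1-2q$. The time scale in ii) is optimal. An agent keeps the value $+1$ up to time $k$ unless one of $O(k^d)$ sites holds a dissenter, so $1-m(k)=O(qk^d)$.
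\end{remark}

Each part rests on one lemma.

\begin{lemma}\label{l1}
Almost surely, if some agent stays forever in row $a$ of lane $y$, then only finitely many agents ever visit that row in that lane.
\end{lemma}

\begin{lemma}\label{l2}
Let $\epsilon>0$, let $K$ be a sufficiently large integer, and put $B:=\lceil Kq^{-1/d}\rceil$. For all sufficiently small $q$, with probability at least $1-\epsilon$ there is a column $b\in[0,B]$ such that $R(a,b,0)=0$ for all $a\in[-KB,0]$.
\end{lemma}

\textbf{Proof of Lemma \ref{l1}:}
Fix $a$ and $y$. Let $\pi_b$ be the conditional probability, given the past, that an agent at $(a,b,y)$ leaves with value $-1$. Put $\pi_b=0$ if the vertex is empty. By the conditional Borel--Cantelli lemma, $\sum_b\pi_b<\infty$ almost surely on the event that some agent stays forever.

We may generate the decisions in this row as follows. Number the agents in order of arrival, and give them independent uniform variables $\theta_1,\theta_2,\dots$ on $[0,1]$. The $j$th agent leaves the row at the first vertex where the product of the factors $1-\pi_b$, taken since its arrival, falls below $\theta_j$.

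If $\sum_b\pi_b<\infty$, this product stays above $1/2$ for all sufficiently late arrivals. Almost surely, infinitely many $\theta_j$ are below $1/2$. Infinitely many arrivals would therefore force $R(a,b,y)\to\infty$ as $b\to\infty$. That event has probability zero by Fatou's lemma, because $\E R(a,b,y)\le\rho$. \done

\textbf{Proof of Lemma \ref{l2}:}
Assume $q\le1/2$. The constants $c_0,c_1,c_2,C_0,C_1,j_0,\gamma$ below depend only on $d,\rho,\eta$. ``With high probability'' refers to $q\to0$ with $K$ fixed. Put
\[
h:=\lceil\log^2B\rceil,\qquad w:=h^2,\qquad g:=h^3.
\]

\emph{Step 1: Reduction to boundedly many columns.}
By locality we may delete all agents that start outside $\Lambda:=[-KB,B]\times\{|y|\le3KB\}$. The number of dissenters in $\Lambda$ is Poisson with bounded mean. Hence there is $J=J(K,\epsilon)$ such that, for small $q$ and with probability at least $1-\epsilon/3$, there are at most $J$ dissenters and their starting columns $b_1<b_2<\cdots$ differ by at least $\sqrt B$. Condition on such a configuration of dissenters. No other column ever carries an agent.

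Let $P_a(y)$ be the initial number of $+1$ agents at $(2a,y)$ before the deletion. These are i.i.d.\ Poisson variables with mean in $[\rho/2,\rho]$, independent of the dissenters. With high probability they are all at most $\log B$ in $\Lambda$.

At a vertex where the column does not absorb, the output $R$ is at most $1+\kappa$ times the input $\bar R$. So each column $b_j$ multiplies the largest count in a row by at most $(1+\kappa)(2d-1)$. Consequently $\kappa\bar R\le H$ at all vertices, where $H$ is $\log B$ times a constant depending on $J$, $d$ and $\kappa$. A column with at least $H$ agents in a lane absorbs in that lane and in the adjacent lanes ever after. With high probability, every sum of $P_a(y)$ over $h$ consecutive rows of one lane of $\Lambda$ is at least $H$. We assume these bounds from now on.

We use the following terms.
\begin{itemize}
\item Column $b$ \emph{visits} $(a,y)$ if $L(a+1,b,y)>0$. The visit is \emph{late} if $b-a\ge w$.
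\item Column $b$ \emph{holds lane $y$ from row $a$} if it absorbs at $(a',b,y)$ for all $a'\in[-KB,a]$.
\item The vertex $(a,b,y)$ is \emph{clear} if $R(a,b-1,y')=P_a(y')$ whenever $|y'-y|\le1$.
\end{itemize}
A vertex $(a,b,y)$ with $|y|<3KB$ is clear if no column $b'<b$ visits row $a$ within distance $2$ of lane $y$. Also, visits can be traced back: if column $b$ visits $(a,y)$ and $a<b$, then it visits $(a+1,y')$ for some $y'$ with $|y'-y|\le1$.

If $\Sigma_t$ is a sum of $t$ of the variables $P$, and $\bar P$ comes from a different row, the exponential Markov inequality gives
\begin{equation}\label{chern}
\Pr[\,j+\Sigma_t<\kappa\bar P\,]\le e^{-j}\,\E e^{\kappa\bar P}\,(\E e^{-P})^t\le C_0e^{-j-c_0(t+1)},\qquad C_0\ge1.
\end{equation}

\emph{Step 2: A late visit produces a held lane.}
Define an event $\mathcal T(a,b,y)$ in terms of the rows $(a-h,a]$. In the first $j_0$ rows $a'=a,\dots,a-j_0+1$, require $P_{a'}(y)=\bar P_{a'}(y)=1$ and $\zeta(a',b,y)>1-2^{-\kappa}$. In the remaining rows require
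\[
\kappa\bar P_{a'}(y)\le j_0+\sum_{a'<s\le a-j_0}P_s(y).
\]
For a large fixed $j_0$, (\ref{chern}) shows that $\Pr[\mathcal T(a,b,y)]\ge c_1>0$.

Suppose that column $b$ visits $(a,y)$, that $\mathcal T(a,b,y)$ occurs, and that the $h$ vertices concerned are clear. At each of the first $j_0$ vertices there are two cases. Either the column brings at least $\kappa$ agents, or at most $\kappa$ agents are present and each takes $-1$ with probability at least $1/2$. The column absorbs in both cases, in the second by the condition on $\zeta$. It then absorbs at the remaining vertices, reaches size $H$, and so holds lane $y$ from row $a$.

Now fix $(a,b,y)$ with $0\le a\le b-w$, $b\le B$ and $|y|\le B$. For $j=h,h-1,\dots,1$, let $y_j$ be the first lane, in a fixed order, such that $|y_j-y|\le w$ and column $b$ visits $(a+jh,y_j)$. If there is none, put $y_j=y$. This choice depends only on the dissenters and the rows above $a+jh$. Hence the events $\mathcal T(a+jh,b,y_j)$ all fail with probability at most $(1-c_1)^h$.

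There are polynomially many triples $(a,b,y)$, and visits can be traced back. So with high probability the following holds for all of them.
\begin{quote}
(A) If column $b$ makes a late visit to $(a,y)$, and its vertices in the rows $(a,a+w]$ within distance $w$ of lane $y$ are clear, then it holds some lane within distance $w$ of $y$ from row $a$.
\end{quote}

\emph{Step 3: Held lanes spread at linear speed.}
For adjacent lanes $y,y'$, let $\Delta(a,y,y')$ be the largest $t\in\{1,\dots,h\}$ such that
\begin{equation}\label{stall}
\sum_{j=0}^{t-2}P_{a-j}(y)<\kappa\bar P_{a-t+1}(y'),
\end{equation}
and let it be $0$ if there is no such $t$. Then we have:
\begin{quote}
(B) If a column holds $y$ from row $a$, and its vertices in lane $y'$ and rows $(a-h,a]$ are clear, then it holds $y'$ from row $a-\Delta(a,y,y')$.
\end{quote}
Indeed, the left side of (\ref{stall}) is a lower bound for the size of the column in lane $y$ on entering row $a-t+1$, and after $h$ rows that size is at least $H$.

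Join each lane $y_0$ to lane $0$ by the shortest path $y_0,y_1,\dots$ that always shortens the first nonzero coordinate. Given $a_0$, put $a_{i+1}:=a_i-\Delta(a_i,y_i,y_{i+1})$. The event (\ref{stall}) involves only the rows $(a-t,a]$, and these intervals are disjoint for successive steps. By (\ref{chern}), the first $p$ delays equal $t_1,\dots,t_p$ with probability at most $\prod_iC_0e^{-c_0t_i}$. Thus $\E e^{c_0(a_0-a_p)/2}\le C_1^p$.

Choose $\gamma\ge1$ with $e^{c_0\gamma/2}\ge C_1$. Markov's inequality and a union bound show that, with high probability,
\begin{equation}\label{speed}
a_0-a_p\le\gamma p+h\qquad\text{for all }a_0\in[0,B]\text{ and }p\le|y_0|\le B.
\end{equation}

\emph{Step 4: Some column reaches lane $0$.}
Put $\psi(a,y):=a-\gamma|y|$. The number of dissenters that start in $\Lambda\cap\{\psi\ge B/2\}$ is Poisson with mean at least $c_2K^d$. For a dissenter at $(b,y)$, the first $h$ vertices of its column in lane $y$ are clear, since the columns $b_j$ are far apart. For the same reason the events $\mathcal T(b,b,y)$ of different dissenters are independent. So we lose probability at most $\exp(-c_1c_2K^d)\le\epsilon/3$ by assuming that one of these events occurs. That column makes a late visit with $\psi\ge B/2-w\ge Jg$.

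Let $j$ be the least index such that column $b_j$ makes a late visit $(a,y)$ with $\psi(a,y)\ge jg$. Call the intervals of rows $(b_i-w,b_i]$ with $i<j$ \emph{blocks}. By the minimality of $j$, every vertex of column $b_j$ that lies outside the blocks and satisfies
\begin{equation}\label{cone}
\psi\ge(j-1)g+2\gamma
\end{equation}
is clear.

If $(a,a+w]$ meets a block $(b_i-w,b_i]$, trace the visit back to row $b_i$. This takes at most $2w$ steps. The new visit is still late, and the $w$ rows above it meet no block. In either case (A) applies, and column $b_j$ holds a lane $y_0$ from a row $a_0$ with $\psi(a_0,y_0)\ge jg-3\gamma w$.

Now apply (B) along the path from $y_0$ to $0$. Whenever the next $h$ rows meet a block, move to the first row below that block and restart the recursion there. A held lane remains held, and such a move costs at most $w+h$ rows. There are at most $J$ such moves, and by (\ref{speed}) each run between them lowers $\psi$ by at most $h$. All vertices used therefore have
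\[
\psi\ge jg-3\gamma w-(J+1)(w+2h)-h-\gamma.
\]
For small $q$ they satisfy (\ref{cone}), so each application of (B) is justified. At the end, column $b_j\in[0,B]$ holds lane $0$ from a nonnegative row. \done

\textbf{Proof of Proposition \ref{p1}:}
i) Suppose that the claim fails. By symmetry we may assume that, with positive probability, some agent eventually keeps the value $+1$.

Call row $a$ a \emph{barrier} in lane $y$ if at most $n$ agents ever visit it in that lane and $R(a,b,y)>0$ for all $b\ge a+n$. By Lemma \ref{l1}, this event has probability $\beta>0$ for some $n$. The system is a shift-equivariant function of variables that are i.i.d.\ in the starting index. By the ergodic theorem, barriers have density $\beta$ in every lane.

Let $a'$ be the first barrier above $a$ in lane $y$. Then $a'-a=o(|a|)$ as $a\to-\infty$. An agent in row $a$ either started in $[a,a']$ or has visited row $a'$. So $R(a,-1,y)=o(|a|)$ by the strong law of large numbers. On the other hand, the barriers give $\sum_{a<s<0}R(s,-1,0)\ge(\beta-o(1))|a|$. Hence
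\[
Z:=\sup_{a<0}\Big\{\kappa\bar R(a,-1,0)-\sum_{a<s<0}R(s,-1,0)\Big\}<\infty\quad\text{almost surely}.
\]
By locality, $Z$ is independent of the agents that start at $0$. So with positive probability the origin holds at least $Z$ dissenters, and no $+1$ agent starts at $0$ in a lane with $|y|\le1$. On this event, by induction on the row, column $0$ absorbs in lane $0$ in every row $a\le0$. Then lane $0$ has no barrier $a\le-n$, which contradicts $\beta>0$.

ii) On the event of Lemma \ref{l2}, an agent that starts at the origin cannot pass column $b\le B$ during its first $KB$ steps. At most $B$ of these steps therefore have value $+1$. Applying the Cauchy--Schwarz inequality on the complementary event, we obtain
\[
\frac1{KB}\sum_{k=1}^{KB}m(k)\le-1+\frac2K+\frac2\rho\sqrt{(\rho+\rho^2)\epsilon}.
\]
Choose $\epsilon$ small and then $K$ large. \done

\subsection{Model on the line}

From now on $d=1$, and we omit the lane from the notation.

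\begin{prop}\label{p2}
Let $d=1$ and $0<\eta<1$. Assume either that $\rho>0$ is fixed and $q>0$ is sufficiently small, or that $q\in(0,1/2)$ is fixed and $\rho$ is sufficiently large. Then there are deterministic integers $S_0<U_0<S_1<U_1<\cdots$, with $S_{n+1}=U_n^{16}$, that have the following properties.

i) If $S_n<k\le U_n$, then $|m(k)-(-1)^n|\le k^{-5}$. In particular,
\[
\limsup_{k\to\infty}m(k)=1,\qquad\liminf_{k\to\infty}m(k)=-1.
\]

ii) There is a constant $C=C(\eta,\rho,q)$ such that $2^n\log2\le\log\log U_n\le C2^n$ for all $n$.

iii) If $S_n<k\le U_n$ and the system runs on the ring $\Z/2k\Z$, then with probability at least $1-k^{-12}$ all agents have the value $(-1)^n$ from time $k$ on.
\end{prop}

\begin{remark}\rm
The condition $\eta<1$ is sharp. For $\eta\ge1$ the conditional mean of $x_i(k+1)$ is $v_i(k)/\eta$, as computed in \cite{liu}. Summing over a site gives $m(k)=(1-2q)\eta^{-k}$. So on the line motion leaves the threshold of \cite{liu} in place, and changes the phase below it. We make no assertion about $m(k)$ in the windows $U_n<k\le S_{n+1}$.
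\end{remark}

On the line an empty column stays empty, and so does an empty row. Hence
\[
\ell(k):=\Pr[L(0,k)>0],\qquad r(k):=\Pr[R(0,k)>0]
\]
are nonincreasing. We will use the following consequence twice.

\emph{Confinement.} If $L(b-t,b)=0$ for all $b\in[b_1,b_2]$, then every agent that starts at $s\in[b_1,b_2]$ passes from column $b_2$ to column $b_2+1$ in a row belonging to $[s-t,s]$. Indeed, in a column $b\in[s,b_2]$ it can step down from row $a$ only if $a>b-t$.

Write $N(I)$, or $N[a,b]$, for the number of agents that start in an interval $I=[a,b]$ of integers. Call $I$ \emph{regular} if $\rho|I|/2\le N(I)\le2\rho|I|$. This fails with probability at most $2e^{-\rho|I|/8}$. Call an integer \emph{large} if it is at least $\max(T_*,\rho^2,\rho^{-2})$, where $T_*$ is a sufficiently big constant that depends only on $\eta$.

Finally, let $e_\pm(k)$ be the probability that all agents starting in $[1,k]$ leave the triangle $\{1\le a\le b\le k\}$ with value $\pm1$. That is,
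\[
e_-(k):=\Pr[R(a,k)=0\text{ for }1\le a\le k],\qquad e_+(k):=\Pr[L(1,b)=0\text{ for }1\le b\le k].
\]
Both are positive and nonincreasing in $k$.

We use four lemmas. They hold for every $q\in(0,1)$, and so do their mirror images.

\begin{lemma}\label{l3}
Let a column meet, in succession, rows that carry prescribed numbers of agents in $\{1,\dots,M\}$. Whatever its initial size, the probability that its size lies strictly between $0$ and $\kappa M$ after $256(\kappa+1)^3M^3j$ meetings is at most $2^{-j}$.
\end{lemma}

\begin{lemma}\label{l4}
There is $c=c(\eta)\in(0,1)$ with the following property. Let $T$ be large, $\ell(T)\le T^{-14}$, $T^{12}\le U\le2T^{12}$ and $W:=U^{32}$. Then with probability at least $1-\exp(-2c\log^2U)$, every row $a\in[0,W]$ is \emph{tame}. This means that for all $b\in[a,W]$,

i) $R(a,b)\le2\rho U$;

ii) if $b\ge a+U$ and $L(a+1,b)>0$, then $R(a,b)=0$.
\end{lemma}

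In the next two lemmas, $S$ is large, $\ell(S)\le S^{-168}$, and
\begin{equation}\label{U}
U:=\inf\{k\ge S:\ \ell(k)>k^{-14}\}.
\end{equation}
Since $\ell$ is nonincreasing, $U>S^{12}$. If $U$ is finite, Lemma \ref{l4} therefore applies with $T=\lfloor U^{1/12}\rfloor\in[S,U)$.

\begin{lemma}\label{l5}
If $U<\infty$, then $r(U^{16})\le\exp(-c\log^2U)$.
\end{lemma}

\begin{lemma}\label{l6}
There is $C_*=C_*(\eta,\rho,q)\ge1$ with the following property. If $\lambda\ge\log S$ and $e_+(S^2)\ge e^{-\lambda}$, then $U$ is finite, $\log U\le C_*\lambda^2$, and $e_-(U^{32})\ge\exp(-C_*\lambda^2)$.
\end{lemma}

Lemma \ref{l3} is proved in the Appendix.

\textbf{Proof of Lemma \ref{l4}:}
Call column $b$ a \emph{seed} if $L(b-T,b)>0$. This event has probability $\ell(T)$ and depends only on the triangle over $[b-T,b]$. Note that $U\ell(T)\le1/T$. Put $\Gamma:=8\kappa+3$, and consider four events.

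(G1) Every subinterval of $[0,W]$ with at least $T$ elements is regular. This fails with probability at most $2(W+1)^2e^{-\sqrt T/8}$.

(G2) No $U$ consecutive columns in $[0,W]$ contain more than $T^2$ seeds. Otherwise they contain at least $T/2$ seeds at mutual distances greater than $T$. So (G2) fails with probability at most $(W+1)T^{-T/2}$.

(G3) For each $a\in[0,W]$ there is $D\ge T^{11}$ such that $\Gamma D\le U/2$ and $(a+D,a+\Gamma D]$ contains no seed. To estimate this, try $D=(2\Gamma)^jT^{11}$ for $0\le j<\lfloor\log T/\log2\Gamma\rfloor$. The trials are independent, and each fails with probability at most $1/T$. So (G3) fails with probability at most $(W+1)T^{-\lfloor\log T/\log2\Gamma\rfloor}$.

(G4) For all $0\le a<b\le W$, if the first $T^7$ nonempty rows that column $b$ meets from row $a$ downward carry at most $T^2$ agents each, then after them the column is empty or has at least $\kappa T^2$ agents. Condition on the columns before $b$ and on column $b$ above row $a$. This fixes the sizes of the rows met, but not the noise at the meetings. By Lemma \ref{l3}, (G4) fails with probability at most $(W+1)^22^{-\sqrt T}$.

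The four bounds add up to at most $\exp(-2c\log^2U)$ for a suitable $c$. Assume (G1)--(G4). We prove tameness by downward induction on the row. Rows $a>W-U$ are tame by (G1) and locality.

Let $a\le W-U$, and suppose that all higher rows are tame. Shift the indices so that $a=0$, and keep the name $W$ for the right endpoint. Take $D$ from (G3), put $F:=\Gamma D$, and call $(D,F]$ the \emph{gap}.

\emph{Step 1: The rows of the gap after column $F$.}
The gap contains no seed. By confinement and (G1), for $a'$ and $[a_1,a_2]$ in the gap,
\begin{equation}\label{gap}
R(a',F)\le N[a',a'+T]\le T^2,\qquad\sum_{s=a_1}^{a_2}R(s,F)\ge N[a_1+T,a_2].
\end{equation}
In particular, among any $2T$ consecutive rows of the gap, at least one is nonempty.

\emph{Step 2: The first column to cross the gap.}
Let $b^*$ be the first column in $(D+T,W]$ with $L(D+1,b^*)>0$. If it exists, then $b^*>F$. Before column $b^*$, the rows $0,\dots,D$ contain only agents that started in $[0,D+T]$. There are at most $4\rho D\le2\rho U$ of these. Moreover, the columns strictly between $D+T$ and $b^*$ reach row $0$ empty.

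So row $0$ is tame if $b^*$ does not exist. If it exists, it suffices to prove
\begin{equation}\label{heavy}
L(D+1,b^*)\ge4\kappa\rho D,
\end{equation}
because column $b^*$ then absorbs the rows $D,\dots,0$, and row $0$ stays empty afterwards.

\emph{Step 3: Proof of (\ref{heavy}).}
Let $b_1<\dots<b_p=b^*$ be the columns in $(F,b^*]$ that enter row $F$ nonempty. For $j<p$, column $b_j$ becomes empty in the gap. The rows of the gap are tame, so this forces $b_j<F+U$. Each $b_j>F+T$ is a seed. Hence $p\le T^2+T+1\le2T^2$ by (G2).

Put $I_j:=(F-2jT^8,\,F-2(j-1)T^8]$ for $j\le p$. These intervals lie in $(F-D,F]$, because $4T^{10}\le D$. We claim that column $b_j$ finds the rows of $I_j$, and all lower rows of the gap, as they were after column $F$.

This is true for $j=1$. If it is true for $j$, then $I_j$ contains at least $T^7$ nonempty rows, each with at most $T^2$ agents. By (G4), column $b_j$ leaves $I_j$ either empty or with at least $\kappa T^2$ agents. In the second case it absorbs the rest of the gap, so $j=p$. For $j<p$ the first case must therefore hold, and the claim follows for $j+1$.

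Column $b_p$ does not become empty in the gap, so it absorbs all rows in $(D,F-D]$. By (\ref{gap}) and (G1),
\[
L(D+1,b^*)\ge N[D+1+T,\,F-D]\ge\rho(\Gamma-3)D/2=4\kappa\rho D.
\]
This completes the induction. \done

\textbf{Proof of Lemma \ref{l5}:}
Let $b$ run over the positive multiples of $U+1$ up to $U^{16}$. There are at least $U^{15}/2$ of them. The events $\{L(b-U,b)>0\}$ are independent, and each has probability $\ell(U)>U^{-14}$. So one of them occurs with probability at least $1-e^{-U/2}$.

If all rows in $[0,W]$ are tame, such a column absorbs every row from $b-U-1$ down to $0$, and then $R(0,U^{16})=0$. Hence $r(U^{16})\le e^{-U/2}+\exp(-2c\log^2U)$, which gives the claim. \done

\textbf{Proof of Lemma \ref{l6}:}
We build one big column at a controlled cost, and then show that it keeps growing. Below, $C$ denotes constants that depend only on $\eta,\rho,q$. Until Step 3 we allow $U=\infty$.

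\emph{Step 1: Building the column.}
Call $[a,b]$ \emph{gathered} if all agents that start in it leave its triangle with value $-1$ in the last column $b$. Put $h_0:=\lceil8(\lambda+2)/\rho\rceil$. A single site with at least $2\kappa\rho h_0$ dissenters and no other agent is gathered. By the Poisson formula, this has probability at least $\exp(-C\lambda^2)$.

Suppose that $[a,b]$ is gathered and has at least $2\kappa\rho h$ agents, where $h_0\le h\le S^2$. Require that $I=[a-h,a-1]$ be regular and that all its agents leave its triangle with value $+1$. This event is independent of the triangle over $[a,b]$. Its probability is at least
\[
e_+(h)-2e^{-\rho h/8}\ge e^{-\lambda}-2e^{-\lambda-2}\ge e^{-\lambda-1}.
\]
The columns $a,\dots,b-1$ enter the rows of $I$ empty, and column $b$ then absorbs these rows. So $[a-h,b]$ is gathered, and it has at least $\rho h/2$ more agents.

After $4\kappa$ such extensions we may double $h$. We start with $h=h_0$ and stop once $h>S^2$. This takes at most $4\kappa(1+2\log_2S)\le C\lambda$ extensions. After a shift, we obtain a deterministic interval $[0,b]$ that is gathered and has at least $2\kappa\rho S^2$ agents with probability at least $\exp(-C\lambda^2)$.

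\emph{Step 2: The column keeps absorbing.}
Put $X_j:=R(-j,-1)$ for $j\ge1$. These variables are independent of the event in Step 1. On that event the columns $0,\dots,b-1$ enter row $-1$ empty, so column $b$ meets exactly $X_j$ agents in row $-j$. It absorbs in each successive row as long as
\begin{equation}\label{grow}
\kappa X_j\le2\kappa\rho S^2+\sum_{i<j}X_i.
\end{equation}
We show that, with probability at least $1/2$, (\ref{grow}) holds for all $j\le U^{32}$.

For $j\le S^2$, it suffices that $[-S^2,-1]$ be regular.

For $S^2<j\le U^4$, put $t:=\lceil\sqrt j\,\rceil\in(S,U^2]$. We have $\ell(t)\le t^{-6}$. This is clear if $t<U$, and otherwise $\ell(t)\le(U-1)^{-14}\le t^{-6}$. So, except with probability $\sum_{t>S}t^{-4}$, we have $L(b'-t,b')=0$ for all such $t$ and all $b'\in[-t^2,-1]$. Confinement then gives
\[
X_j\le N[-j,-j+t],\qquad\sum_{i<j}X_i\ge N[-j+t+1,-1].
\]
Since $\rho\ge j^{-1/4}$, all these intervals are regular except with probability $\sum_{j>S^2}4\exp(-j^{1/4}/8)$. In that case (\ref{grow}) follows from $2\kappa(t+1)\le(j-t-1)/2$.

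If $U$ is finite and $U^4<j\le U^{32}$, apply Lemma \ref{l4}, shifted to the interval $[-W-1,-1]$. It gives $X_j\le2\rho U$ for all these $j$, except with probability $\exp(-2c\log^2U)$. The previous case gives $\sum_{i<j}X_i\ge\rho U^4/4$, so (\ref{grow}) holds again.

Because $S$ is large, the exceptional probabilities add up to less than $1/2$. Since $e_-$ is nonincreasing, we conclude that for a suitable $C_*$,
\begin{equation}\label{elow}
e_-(k)\ge\exp(-C_*\lambda^2)\qquad\text{for every integer }k\le U^{32}.
\end{equation}

\emph{Step 3: The bound on $U$.}
On the event defining $e_-(2k)$, either no agent starts in $[k+1,2k]$, or $L(1,b')>0$ for some $b'$ in that interval. For $S\le k<U$ this gives
\[
e_-(2k)\le e^{-\rho k}+k\ell(k)\le\frac1{2k}.
\]
By (\ref{elow}), every such $k$ satisfies $2k\le\exp(C_*\lambda^2)$. Hence $U$ is finite and $\log U\le C_*\lambda^2$. \done

\textbf{Proof of Proposition \ref{p2}:}
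We first find a large $S_0$ with $\ell(S_0)\le S_0^{-168}$. If $\rho$ is fixed and $q$ is small, fix any large $S_0$ and use $\ell(S_0)\le\ell(0)\le\rho q$.

If $q<1/2$ is fixed, put $u_0:=1-2q$ and $u_{k+1}:=\min(1,u_k/\eta)$, and choose $k_0$ with $u_{k_0}=1$. The conditional means of the outputs of a vertex are Lipschitz functions of its inputs; see (\ref{mu}). By Chernoff bounds and induction on $k\le k_0$, the inputs of a vertex at time $k$ equal $\rho(1\pm u_k)/2+O(\rho^{3/4})$, except with probability $\exp(-\Omega(\sqrt\rho))$. At time $k_0$ the local average then exceeds $\eta$, so $\ell(k_0)\le\exp(-\Omega(\sqrt\rho))$. Thus $S_0=\lceil\rho^2\rceil$ works when $\rho$ is sufficiently large.

Let $f_n$ denote $\ell$ for even $n$ and $r$ for odd $n$. Given a large $S_n$ with $f_n(S_n)\le S_n^{-168}$, define $U_n$ by (\ref{U}) with $f_n$ in place of $\ell$. By Lemma \ref{l6} or its mirror image, $U_n$ is finite. Put $S_{n+1}:=U_n^{16}$. Lemma \ref{l5} or its mirror image gives
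\begin{equation}\label{step}
f_{n+1}(S_{n+1})\le\exp(-c\log^2U_n)\le S_{n+1}^{-168}.
\end{equation}
So the construction continues forever.

i) Let $n$ be even; the odd case is symmetric. For $S_n<k\le U_n$ we have $\ell(k-1)\le(k-1)^{-14}$. Also $L(0,k-1)\le N[0,k-1]$, and the second moment of the right side is at most $2\rho^2k^2$. By (\ref{mL}) and the Cauchy--Schwarz inequality,
\[
1-m(k)\le2\sqrt2\,k(k-1)^{-7}\le k^{-5}.
\]

ii) The definition of $U_{n+1}$ and (\ref{step}) give $U_{n+1}^{-14}<\exp(-c\log^2U_n)$. With $c':=c/14$, this says that $c'\log U_{n+1}\ge(c'\log U_n)^2$. Since $U_0$ is large, $c'\log U_0\ge2$, and the lower bound follows.

For the upper bound, take $C_*$ valid for both $q$ and $1-q$. Put
\[
\lambda_0:=\max\{\log S_0,\,-\log e_+(S_0^2)\},\qquad\lambda_{n+1}:=16C_*\lambda_n^2.
\]
Because $S_{n+1}^2=U_n^{32}$, the conclusions of Lemma \ref{l6} for $(S_n,\lambda_n)$ imply the hypotheses of its mirror image for $(S_{n+1},\lambda_{n+1})$. Hence $\log U_n\le\lambda_{n+1}$ for all $n$. Finally, $\log(16C_*\lambda_n)=2^n\log(16C_*\lambda_0)$.

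iii) The output of a vertex at time $k-1$ depends on a triangle whose base has $k$ starting sites. On $\Z/2k\Z$ this triangle does not overlap itself, so the output has the same law as on the line. The probability that some agent has the value $-(-1)^n$ at time $k$ is therefore at most $k(k-1)^{-14}\le k^{-12}$. Unanimity is absorbing, so the claim follows. \done

\section{Conclusions and future work}

We added self-propulsion along lattice lanes to the noisy sign rule of \cite{liu}. For $0<\eta<1$ and Poisson initial data with both values present, no agent settles, and a sufficiently small minority overturns the majority in every dimension. On the line, starting from a small minority or from a bias at high density, the takeover repeats forever. In that regime the mean velocity has no limit as time grows, and the value on which a ring agrees has no limit as the ring grows.

Three questions remain open. The first is whether Proposition \ref{p2} holds for every $q\ne1/2$ at every density. The second is whether the reversals repeat when $d\ge2$. The missing ingredient there is an analogue of Lemma \ref{l4}, since a row can gain agents from the edges of many columns. The third is what happens when agents also interact along their lanes, or when the noise is unbounded. In both cases a large group need not remain at a single position of its lane, which our proofs use throughout.

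\appendix

We prove Lemma \ref{l3} in three steps.

Step 1: Suppose that a column of size $L$ meets a row of size $R$. Its new size is binomial with $L+R$ trials, with mean and variance
\begin{equation}\label{mu}
\mu(L)=\min\Big\{L+R,\ \Big(\frac{L+R}2+\frac{L-R}{2\eta}\Big)_+\Big\},\qquad\sigma^2(L)=\frac{\mu(L)\,(L+R-\mu(L))}{L+R}.
\end{equation}
Where $\mu$ is positive, $\mu(L)-L=\min\{R,\,(L-R)(1/\eta-1)/2\}$ is nondecreasing in $L$. So $|\mu(L)-\mu(\tilde L)|\ge|L-\tilde L|$ whenever both means are positive. Also, a size that has left the interval $(0,\kappa M)$ never returns to it.

Step 2: Run two independent copies $L,\tilde L$ from the same size in $(0,\kappa M)$, against the same rows. Let $\tau$ be the first time that one of them leaves this interval. Up to time $\tau$, both sizes are at most $Q:=(\kappa+1)M$. Define
\[
V:=(L-\tilde L)^2+\frac L{8Q}\quad\text{if }L\tilde L>0,\qquad V:=4Q^2\quad\text{otherwise}.
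\]
The first expression is at most $Q^2+1$. We claim that before $\tau$, each meeting increases the conditional mean of $V$ by at least $1/(16Q)$.

If one of the two means in (\ref{mu}) is at most $1/2$, that copy becomes empty with probability at least $1/2$. The new mean of $V$ is then at least $2Q^2\ge V+1$.

Otherwise, by Step 1 and independence, the increase is at least
\[
\sigma^2(L)+\frac{\mu(L)-L}{8Q}.
\]
If $L+R-\mu(L)\le1/2$, then $\mu(L)-L\ge1/2$, and the claim holds. If not, both factors in the numerator of $\sigma^2(L)$ exceed $1/2$. Then $\sigma^2(L)\ge1/4$, and the increase is at least $1/4-1/8$.

Step 3: Since $0\le V\le4Q^2$, optional stopping gives $\E\tau\le64Q^3$. Hence $\Pr[\tau>256Q^3]\le1/4$. The copies are independent, so a single copy is still in $(0,\kappa M)$ after $256Q^3$ meetings with probability at most $1/2$. This bound is uniform in the initial size and in the rows, and the Markov property gives the lemma. \done

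\end{document}
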